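\documentclass[11pt, a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{fact}[thm]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\bool}{\{0,1\}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Quantum Distribution-Free Testing of Conjunctions and Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
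We construct a bounded-error quantum distribution-free tester for conjunctions on $n$ variables that uses $O((n/\eps)^{1/5}+1/\eps)$ classical samples and quantum membership queries.
For small constant $\eps$, the classical complexity of this problem is $\widetilde\Theta(n^{1/3})$, as shown by Chen and Xie (SODA'16).

We prove that, for $n^{-1/4}\le\eps\le 1/100$, our tester is optimal up to a factor of $O(\log n)$, even among testers that have a quantum example oracle for the unknown distribution.

In the same strong model, we prove that testing halfspaces on the hypercube with $\eps=1/3$ requires $\Omega(n)$ oracle calls, which matches the classical upper bound.
\end{abstract}

\section{Introduction}
When an object is too large to be read, one can still hope to say something about it after looking at a few of its parts.
Property testing~\cite{RS,GGR} makes this hope precise.
A tester has to accept the objects that have a property $\cP$ and to reject those that are $\eps$-far from it, and it may behave arbitrarily in between.
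Quantum testers are sometimes much more efficient than classical ones, see the survey~\cite{MdW}.

\paragraph{Distribution-free testing.}
In the distribution-free model of Goldreich, Goldwasser, and Ron~\cite{GGR}, the input consists of a function $f\colon\cube\to\bool$, which the tester can query, and an unknown distribution $\cD$ on $\cube$, from which it can sample.
The function is \emph{$\eps$-far} from $\cP$ if $\Pr_{x\sim\cD}[f(x)\ne h(x)]\ge\eps$ for all $h\in\cP$.
Both samples and queries count towards the complexity.

Belovs~\cite{Bel19} introduced quantum algorithms to this model.
He tested $k$-juntas with $O(k/\eps)$ classical samples and quantum queries, which was quadratically better than the classical algorithm known at the time.
However, Bshouty~\cite{Bsh} independently found a classical tester with complexity $\widetilde O(k/\eps)$.
Thus, for juntas, not knowing the distribution costs a classical tester almost nothing.
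This leaves a basic question open: when not knowing the distribution \emph{is} expensive, can a quantum computer reduce the cost, and by how much?

\paragraph{Conjunctions and halfspaces.}
We answer this question for two classes that are standard examples of such a cost.
A \emph{conjunction} is an AND of literals (we include both constant functions), and it is \emph{monotone} if no literal is negated.
A \emph{halfspace} is the indicator function of a linear inequality with real coefficients.
Under the uniform distribution, both classes can be tested with a number of queries independent of $n$~\cite{PRS,MORS}.

The distribution-free picture is quite different.
Glasner and Servedio~\cite{GS} proved a classical lower bound of $\widetilde\Omega(n^{1/5})$ for both classes.
Dolev and Ron~\cite{DR} tested conjunctions with complexity $\widetilde O(\sqrt n/\eps)$.
Chen and Xie~\cite{CX} then gave an $\widetilde O(n^{1/3}/\eps^5)$ tester, and a matching $\widetilde\Omega(n^{1/3})$ lower bound for small constant $\eps$.
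For halfspaces and constant $\eps$, $O(n)$ samples suffice by the VC bound~\cite{BEHW}, and Chen and Patel~\cite{CP} proved a lower bound of $\widetilde\Omega(n)$.
We are not aware of earlier quantum bounds for these problems.

\paragraph{Results.}
Our first result is a polynomial quantum speed-up for conjunctions, in the same model of access as the junta tester of~\cite{Bel19}.
All testers in this paper may err with probability $1/3$ on either side.

\begin{thm}
\label{thm:main}
For every $0<\eps<1$, there is a distribution-free tester for conjunctions on $n$ variables that uses $O((n/\eps)^{1/5}+1/\eps)$ classical samples from $\cD$ and quantum membership queries to $f$.
The same holds for monotone conjunctions.
\end{thm}

With amplitude amplification alone, our approach would give the exponent $1/4$.
The exponent $1/5$ comes from combining it with quantum group testing~\cite{Bel15}.
For constant $\eps$, we use $O(n^{1/5})$ queries to learn the role of about $n^{2/5}$ random variables, and these variables then conceal which parts of a query came from the samples.

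It is natural to expect that quantum access to $\cD$ gives a further improvement.
We show that it does not, even if the tester has a \emph{quantum example oracle}, which prepares the state $\sum_x\sqrt{\cD_x}\ket{x}\ket{f(x)}$ and can be run backwards.

\begin{thm}
\label{thm:lower}
Let $n^{-1/4}\le\eps\le1/100$.
A distribution-free tester for conjunctions, or for monotone conjunctions, that has a quantum membership oracle and a quantum example oracle must make $\Omega((n/\eps)^{1/5}/\log n)$ oracle calls.
\end{thm}

In this range $1/\eps\le(n/\eps)^{1/5}$, so the complexity is $\widetilde\Theta((n/\eps)^{1/5})$ with either kind of access to $\cD$.
For halfspaces and constant $\eps\le 1/3$, there is no asymptotic speed-up at all.

\begin{thm}
\label{thm:halfspaces}
A distribution-free tester for halfspaces on $\cube$ with $\eps=1/3$ that has a quantum membership oracle and a quantum example oracle must make $\Omega(n)$ oracle calls.
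\end{thm}

This also removes the logarithmic factors from the classical lower bound of~\cite{CP} on the total number of samples and queries.

\paragraph{Related Results.}
Our algorithm takes the binary search for a representative variable from~\cite{DR}.
From~\cite{CX} it takes the idea of comparing a random query that happens to contain a relevant variable with one to which such a variable is added on purpose.
The hard instances for Theorem~\ref{thm:lower} develop the overlapping blocks of~\cite{CX}.
For Theorem~\ref{thm:halfspaces}, we concentrate $\cD$ at the boundary of a halfspace, in the spirit of~\cite{CP}.

In both lower bounds, we follow~\cite{Bel19} in using irrelevant variables to implement the example oracle by queries to a table.
There, the table is then made classical using the cubic simulation of Chailloux~\cite{Cha}, which has recently been improved to a quadratic one~\cite{HLYZ}.
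Even a quadratic loss is too much for us.
For constant $\eps$, a tester with $O(q^2)$ classical examples and $O(q)$ quantum queries can test conjunctions already for $q=n^{1/6}$ (see~\eqref{eqn:tradeoff} below), and halfspaces for $q=\sqrt n$.
Hence, we have to analyse the two oracles together.

\section{Preliminaries}
\label{sec:prelim}
Let $[n]=\{1,\dots,n\}$, and let $x^Z$ denote the string $x$ with the bits in $Z$ flipped.
We identify sets with their characteristic strings.
A \emph{$\rho$-random subset} of a set contains each of its elements independently with probability $\rho$.
Logarithms are binary.

A \emph{classical example} is a pair $(x,f(x))$ with $x\sim\cD$, and it costs one sample and one query.
The \emph{quantum membership oracle} maps $\ket x\ket y$ to $\ket x\ket{y\oplus f(x)}$.
In the Hadamard basis of the last qubit, it is diagonal with entries $1$ and $(-1)^{f(x)}$.
A \emph{quantum example oracle} is a unitary that maps $\ket0$ to $\sum_x\sqrt{\cD_x}\ket x\ket{f(x)}$.
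The tester has to work for every such unitary, and it may use inverse and controlled calls.
These two oracles also provide classical examples and uniform quantum examples.

We use two quantum subroutines.

\begin{fact}[Amplitude amplification~\cite{BHMT}]
\label{fact:search}
Let $0<p\le1$, and consider a randomised procedure that makes $T$ queries and either succeeds or not.
There is a quantum algorithm with $O(T/\sqrt p)$ queries that outputs only successful runs, and finds one with probability at least $1/2$ if the procedure succeeds with probability at least $p$.
\end{fact}

For a set $A$, the \emph{OR-function} $\OR_A$ is defined by $\OR_A(Z)=1$ iff $Z\cap A\ne\emptyset$.

\begin{fact}[Group testing~\cite{Bel15}]
\label{fact:group}
For every constant $\delta>0$, an unknown subset $A$ of a known set $R$ can be identified with probability at least $1-\delta$ using $O(\sqrt{|R|})$ quantum queries to $\OR_A$ on subsets of $R$.
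\end{fact}

A \emph{table} is a list of bit-strings $x^{(1)},\dots,x^{(M)}$, called rows.
A \emph{table query} maps $\ket j\ket z$ to $\ket j\ket{z\oplus x^{(j)}}$, where $x^{(0)}$ is the all-0 string.
In the lower bounds, we reserve $\lceil\log(M+1)\rceil$ input variables for a \emph{tag}, which the input function ignores.
Let $\cD$ be uniform on the tagged rows $(j,x^{(j)})$ with $j\in[M]$, possibly mixed with a known distribution on strings with tag $0$.
Then an example oracle for $\cD$ can be implemented by a fixed unitary, one table query, and one membership query.
No garbage is left, since $j$ is a part of the example.
So it suffices to prove lower bounds for algorithms that make table and membership queries, and we may assume that the order of the two kinds of queries is fixed.

If the membership oracle is fixed, the state of an algorithm after $q$ table queries is a sum of vectors each of which depends on at most $q$ rows~\cite{BBCMW}.
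We also use Markov's inequality for polynomials: if $p$ has degree at most $d$, then
\begin{equation}
\label{eqn:markov}
\max_{[0,1]}|p'|\le 2d^2\max_{[0,1]}|p|.
\end{equation}

\section{The Algorithm}
\label{sec:algorithm}
In this section we prove Theorem~\ref{thm:main}.
We first test whether a function $g\colon 2^{[n]}\to\bool$ is an OR-function, where $\cD$ is a distribution on subsets of $[n]$ and $n\ge4$.
A set $Z$ is \emph{positive} if $g(Z)=1$, and \emph{negative} otherwise.
Let
\[
P=\{i\in[n] : g(\{i\})=1\}.
\]
Algorithm~\ref{alg:rep} assigns to each positive set $Z$ either a \emph{representative} $h(Z)\in Z\cap P$ or the value `fail'.
It is deterministic, makes $O(\log n)$ queries, and never fails on an OR-function.

One round of the tester is given in Algorithm~\ref{alg:main}.
It has an integer parameter $1\le k\le n$, and we put $\rho=1/\sqrt{kn}\le1/2$.
All searches use Fact~\ref{fact:search}, with $p=1/m$ for a search in a list of $m$ items.

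\begin{algorithm}[ht]
\caption{One round of the tester}
\label{alg:main}
\begin{enumerate}
\item Draw $\lceil 4k/\eps\rceil$ classical examples, and let $B$ be the union of the negative ones.
\item Let $R$ be a $\rho$-random subset of $[n]$.
\begin{enumerate}
\item Run the algorithm of Fact~\ref{fact:group} on $g$ restricted to subsets of $R$. Let $P'\subseteq R$ be its output.
\item Search for $i\in R$ with $g(\{i\})\ne\OR_{P'}(\{i\})$. Reject if one is found.
\item Reject if $P'$ intersects $B$. Otherwise, let $W\gets R\setminus P'$.
\end{enumerate}
\item Draw $\lceil16/\eps\rceil$ new classical examples. Search among them for a positive $Z$ such that $h(Z)$ is `fail', or $h(Z)\in B$, or $W\cup\{h(Z)\}$ is negative. Reject if one is found.
\item Search, with $p=k\rho/16$, for a $\rho$-random subset $R'$ of $B$ such that $(W\setminus B)\cup R'$ is positive. Reject if one is found. Otherwise, accept.
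\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The representative $h(Z)$ of a positive set $Z$}
\label{alg:rep}
\begin{enumerate}
\item If $Z$ is empty, return `fail'.
\item While $|Z|>1$, split $Z$ into two halves in a fixed way, and replace $Z$ by the first positive half. If both halves are negative, return `fail'.
\item Return the only element of $Z$.
\end{enumerate}
\end{algorithm}

\begin{clm}
\label{clm:complete}
If $g$ is an OR-function, a round rejects with probability at most $\delta$, the error in Fact~\ref{fact:group}.
\end{clm}

\begin{proof}
We have $g=\OR_P$.
Assume Step 2(a) returns $P'=R\cap P$.
Then $B$ and $W$ are disjoint from $P$, and every positive set has a representative in $P$.
Hence, none of the conditions for rejection can be met.
\end{proof}

For the analysis of soundness, call $a\in P$ \emph{stable} if $W\cup\{a\}$ is positive with probability at least $1/2$ when $W$ is a $\rho$-random subset of $[n]\setminus P$.
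Let $S$ be the set of stable elements.
Note that $S$ does not depend on the samples.
Define
\[
\alpha=\Pr_{Z\sim\cD}[g(Z)=1,\ h(Z)\notin S]
\qquad\text{and}\qquad
\pi(B)=\Pr_{Z\sim\cD}[g(Z)=1,\ h(Z)\in B],
\]
where the first event includes the case when $h(Z)$ is `fail'.

\begin{lem}
\label{lem:growth}
Assume $g$ is $\eps$-far from the OR-functions and $\alpha<\eps/4$.
Then, with probability at least $1/2$, the set $B$ from Step 1 satisfies $\pi(B)\ge\eps/4$ or $|S\cap B|\ge k$.
\end{lem}

\begin{proof}
Draw the examples one at a time, and let $B$ be the current union.
Assume $\pi(B)<\eps/4$.
The function $\OR_{S\setminus B}$ disagrees with $g$ with probability at least $\eps$.
Positive sets contribute at most $\alpha+\pi(B)<\eps/2$ to this.
Hence, with probability at least $\eps/2$, the next example is negative and intersects $S\setminus B$, and then $|S\cap B|$ grows.
Thus, the expected number of examples until one of the two conditions holds is at most $2k/\eps$.
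Both conditions persist as $B$ grows, and the lemma follows from Markov's inequality.
\end{proof}

\begin{lem}
\label{lem:sound}
If $g$ is $\eps$-far from the OR-functions, a round rejects with probability at least $c_0$, where $c_0>0$ is an absolute constant independent of $\delta$.
\end{lem}

\begin{proof}
We know nothing about the behaviour of Step 2(a) on such a function.
But if $P'\ne R\cap P$, then Step 2(b) rejects with probability at least $1/2$.
So, at the cost of a factor of 2, we may analyse the ideal round, in which always $P'=R\cap P$.
In it, $W$ is a $\rho$-random subset of $[n]\setminus P$ independent of $B$.
We will use twice that a random variable with values in $[0,1]$ and mean at least $1/2$ is at least $1/4$ with probability at least $1/3$.

Assume first that $\alpha\ge\eps/4$.
Each set $Z$ counted in $\alpha$ meets the condition of Step 3 with probability at least $1/2$ over $W$.
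Hence, with probability at least $1/3$ over $W$, the sets meeting this condition have total probability at least $\alpha/4\ge\eps/16$.
In this case, Step 3 rejects with probability $\Omega(1)$.

Now let $\alpha<\eps/4$, and fix $B$ that satisfies the conclusion of Lemma~\ref{lem:growth}.
If $\pi(B)\ge\eps/4$, then Step 3 rejects with probability $\Omega(1)$.
If $\rho|B\cap P|\ge1$, then Step 2(c) rejects with probability at least $1-1/\ee$.
It remains to consider the case when $|S\cap B|\ge k$ and $\rho|B\cap P|<1$.

For each $a\in S\cap B$, the set $R'$ of Step 4 satisfies
\[
\Pr[R'\cap P=\{a\}]\ge\rho(1-\rho)^{1/\rho}\ge\rho/4.
\]
When this happens, the queried set is $W'\cup\{a\}$, where $W'=(W\setminus B)\cup(R'\setminus P)$.
The set $W'$ is independent of $R'\cap P$, and it is again a $\rho$-random subset of $[n]\setminus P$.
Let $v(W)$ be the probability that $W'\cup\{a\}$ is positive, over $R'$ and a uniformly random $a\in S\cap B$.
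By the definition of stability, $\bE[v(W)]\ge1/2$, so $v(W)\ge1/4$ with probability at least $1/3$.
For such $W$, a random $R'$ succeeds with probability at least $k\rho/16$, and Step 4 rejects with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run $\lceil2/c_0\rceil$ rounds with $\delta=c_0/30$, and reject if any of them does.
By Claim~\ref{clm:complete} and Lemma~\ref{lem:sound}, the error is at most $\ee^{-2}$ on either side.
Step 2 makes $O(\sqrt{\rho n})$ queries in expectation, Step 3 makes $O(\log n/\sqrt\eps)$, and Step 4 makes $O(1/\sqrt{k\rho})$.
Stopping the algorithm at ten times the bound on its expected cost adds at most $1/10$ to the error.
So we use
\begin{equation}
\label{eqn:tradeoff}
O(k/\eps)\ \text{ classical examples}\qquad\text{and}\qquad O\bigl((n/k)^{1/4}+\log n/\sqrt\eps\bigr)\ \text{ further queries.}
\end{equation}
Take $k=\lceil(n\eps^4)^{1/5}\rceil$.
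As $\log n/\sqrt\eps\le\log^2n+1/\eps$, the total is $O((n/\eps)^{1/5}+1/\eps)$.

A function $f$ is a monotone conjunction iff $g(Z)=1-f(x^Z)$ is an OR-function, where $x=1^n$, and this transformation preserves distances.
For general conjunctions, draw $\lceil3/\eps\rceil$ examples, and accept if $f$ is 0 on all of them.
If $f$ is $\eps$-far from conjunctions, and hence from the constant 0, this has probability at most $\ee^{-3}$.
Otherwise, define $g$ in the same way from an example $x$ with $f(x)=1$.
The OR-functions correspond exactly to the conjunctions satisfied by $x$, so it suffices to test $g$.
The total error is below $1/3$.
\end{proof}

\section{Optimality Even with Quantum Examples}
\label{sec:lower}
In this section we prove Theorem~\ref{thm:lower}.
We negate all inputs and the output, so that conjunctions become disjunctions of literals, and monotone conjunctions become OR-functions.
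Let $c>0$ be a small constant, let $n$ be large, and put
\[
q=\Bigl\lfloor\frac{c\,(n/\eps)^{1/5}}{\log n}\Bigr\rfloor,\qquad N=\lfloor n/3\rfloor,\qquad b=200q^2,\qquad \ell=\lceil8\log n\rceil,\qquad\eta=\frac{100\eps}N.
\]
Then $n^{1/6}\le q\le n^{1/4}$ and $\eta N\le1$.
We call a quantity \emph{negligible} if it is $O(n^{-2})$.
We construct two random instances that cannot be distinguished with $q$ table and membership queries.

\paragraph{The instances.}
We label $2N$ of the variables by the pairs $(i,v)\in[N]\times\bool$.
The others hold the tag or are set to 0, and our functions ignore them.
We think of $(i,v)$ as the \emph{claim} that $s_i=v$, where $s\in\bool^N$ is a hidden uniformly random string.
Thus, an input $Z$ is a set of claims, each true or false.

Independently of $s$, each index $i\in[N]$ gets an independent \emph{type}.
With probability $1/2$, it is \emph{spare}.
Otherwise, it gets a uniformly random \emph{colour} in $[b]$ and a uniformly random \emph{weight} $w_i\in[0,1]$.
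Let $\col(Z)$ be the set of colours of the indices about which $Z$ contains a claim.

The types define a distribution $\mu$ on \emph{entries} $e=(L,Y)$.
The list $L$ is a uniformly random $\ell$-subset of $[b]$.
Given $L$, each $i\in[N]$ is put into $Y$ independently, with probability $w_i$ if $i$ has a colour from $L$, and with probability $\eta$ in all other cases.
We draw $N$ independent entries $e_j=(L_j,Y_j)$ from $\mu$.

\begin{itemize}
\item In the \emph{yes-instance}, row $j$ of the table consists of the true claims about the indices in $Y_j$.
We have $g^\yes(Z)=1$ iff $Z$ contains a false claim.
\item In the \emph{no-instance}, row $j$ consists of the true claims about the coloured indices in $Y_j$ and the false claims about the spare indices in $Y_j$.
A false claim about $i$ is \emph{excused} in $Z$ if $i$ is spare and some entry has $i\in Y_j$ and $L_j\subseteq\col(Z)$.
We have $g^\no(Z)=1$ iff $Z$ contains a false claim that is not excused.
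\end{itemize}
In both instances, $\cD$ is an equal mixture of a uniformly random tagged row and a uniformly random single claim with tag $0$.
Clearly, $g^\yes$ is an OR-function.

\begin{clm}
\label{clm:far}
With probability $1-o(1)$, the no-instance is $\eps$-far from every disjunction.
\end{clm}

\begin{proof}
A single claim is positive iff it is false.
A given colour of $L_j$ is absent from $Y_j$ with probability $(1-1/(4b))^N$.
As $b=O(\sqrt n)$, with probability $1-o(1)$ this never happens, and then all the rows are negative.

With probability $1-o(1)$, there are at least $N/3$ spare indices.
Go through the entries, and match each $j$, if possible, to an unmatched spare index in $Y_j$.
While fewer than $N/6$ indices are matched, each step succeeds with probability at least $1-\ee^{-\eta N/6}\ge\eta N/12>8\eps$.
By the Chernoff bound, we get at least $4\eps N$ matched pairs with probability $1-o(1)$.

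For each matched pair $(j,i)$, an OR-function errs either on row $j$ or on the single false claim about $i$.
Each of these inputs has probability at least $1/(4N)$, so the distance is at least $\eps$.
A disjunction with a negated variable errs on at least $N-1$ single true claims, so it is $\eps$-far as well.
\end{proof}

Call the entries \emph{typical} if each $Y_j$ contains fewer than $q/2$ indices that do not have a colour from $L_j$.
For any types, this fails with probability at most $N/\lceil q/2\rceil!$, which is smaller than every inverse polynomial in $n$.

\paragraph{Wildcard queries.}
A query to $g^\yes$ asks whether $s$ lies in a given subcube, as in the problem of search with wildcards~\cite{AM}.
We need to know that $q$ such queries reveal only $O(q^2)$ bits, up to an exponentially small error.

Let $t\in\bool^m$ be uniformly random.
A \emph{wildcard query} is a membership query to a function $g_t$ such that, for each $Z$, the set $\{t: g_t(Z)=0\}$ is a subcube or is empty.
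A \emph{local query} is a query to a table in which each row depends on at most $q$ bits of $t$.

\begin{lem}
\label{lem:wildcard}
Let $\psi(t)=\sum_{S\subseteq[m]}(-1)^{\sum_{i\in S}t_i}\hat\psi(S)$ be the state of an algorithm after at most $q$ wildcard and local queries.
\begin{itemize}
\item[(a)] We have $\sum_{|S|>25q^2}\|\hat\psi(S)\|^2\le\ee^{-2q}$.
\item[(b)] Suppose each basis state is labelled by the empty set or by a subcube of codimension at least $100q^2$.
The probability that measuring $\psi(t)$ gives a label containing $t$ is at most $4\ee^{-2q}$.
\end{itemize}
\end{lem}

\begin{proof}
We use the norm $\|\psi\|^2=\bE_t\|\psi(t)\|^2$.
Let $\omega(d)=\sqrt{d+q^2}$, and let $\cW$ multiply $\hat\psi(S)$ by $\ee^{\omega(|S|)}$.
Initially $\|\cW\psi\|=\ee^q$, and $\cW$ commutes with the unitaries that do not depend on $t$.
We show that $\|\cW O\cW^{-1}\|\le\ee^3$ for each query $O$.
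Then $\|\cW\psi\|\le\ee^{4q}$, which gives (a).

Fix the queried row or set.
Then $O$ depends only on the bits in some set $I$, and it preserves each subspace of functions whose Fourier coefficients have a fixed value of $S\setminus I$.
Consider one such subspace, and let $d=|S\setminus I|$ and $k=|I|$.
For a local query, $k\le q$, so the eigenvalues of $\cW$ on the subspace differ by a factor of at most $\ee^{\omega(d+q)-\omega(d)}\le\ee^{1/2}$, and we are done.

A wildcard query acts as $\pm1$ or as $2\Pi-1$, where $\Pi$ is multiplication by the indicator of a subcube that fixes the $k\ge1$ bits in $I$.
On scalar functions in our subspace, $\Pi$ projects onto a single unit vector $u$, whose $2^k$ Fourier coefficients have equal absolute values.
Thus, $\|\cW^{\pm1}u\|^2=\bE\,\ee^{\pm2\omega(d+X)}$, where $X$ is binomial with parameters $k$ and $1/2$.
We have
\[
|\omega(d+X)-\omega(d+k/2)|\le\frac{|X-k/2|}{\sqrt{k/2}}
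\qquad\text{and}\qquad
\bE\exp\Bigl(\frac{2|X-k/2|}{\sqrt{k/2}}\Bigr)\le2\ee,
\]
the latter by Hoeffding's lemma.
Hence, $\|\cW\Pi\cW^{-1}\|=\|\cW u\|\,\|\cW^{-1}u\|\le2\ee$, and $4\ee+1<\ee^3$.

For (b), let $k\ge100q^2$, and let $\varphi$ be a scalar function of degree at most $25q^2$.
The above description of $\Pi$ gives $\|\Pi\varphi\|^2\le\Pr[X\le k/4]\,\|\varphi\|^2\le\ee^{-k/8}\|\varphi\|^2\le\ee^{-2q}\|\varphi\|^2$.
Apply this to each coordinate of the low-degree part of $\psi$, and use (a) for the rest.
\end{proof}

\paragraph{Recording the entries.}
We now fix the types, and keep $s$ and the entries in superposition, using Zhandry's compressed oracle~\cite{Zha19} for a product distribution~\cite{HM}.
We add a register holding $s$, and $N$ \emph{cells}.
The basis of a cell consists of all possible entries and a symbol $\bot$, which means that the cell is \emph{empty}.
Initially, $s$ is in the uniform superposition, and each cell is in the state $\ket\mu=\sum_e\sqrt{\mu(e)}\ket e$.
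The table queries $T^\yes,T^\no$ and the membership queries $G^\yes,G^\no$ are unitaries controlled by these registers.
By convention, an empty cell gives an empty row and excuses nothing.

Let $C=1-vv^*$ with $v=\ket\mu-\ket\bot$.
This reflection swaps $\ket\mu$ and $\ket\bot$.
We conjugate both computations by $\bC=C^{\otimes N}$, which does not change the acceptance probabilities.
In these \emph{compressed} computations, all cells are initially empty.
A table query $T$ becomes $C_*TC_*$, where $C_*$ applies $C$ to the queried cell only.
The query $G^\yes$ does not change, because it does not involve the cells.
In particular, at most $q$ cells are ever non-empty in the compressed yes-computation.

We use the following commutator bound, of the kind introduced in~\cite{DFMS}.

\begin{clm}
\label{clm:commutator}
Let $V$ be a diagonal $\pm1$ operator on a cell whose value at $e\sim\mu$ differs from its value at $\bot$ with probability at most $p$.
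Then $\|CV-VC\|\le6\sqrt p$.
\end{clm}

\begin{proof}
We may assume that $V\ket\bot=\ket\bot$, so that $\|v-Vv\|\le2\sqrt p$.
Then $\|C-VCV\|=\|vv^*-(Vv)(Vv)^*\|\le2\sqrt2\,\|v-Vv\|\le6\sqrt p$.
\end{proof}

Given the contents of the cells, let $R$ be the set of spare indices that belong to $Y_j$ for some non-empty cell $j$.
Let $J$ be the unitary that replaces $s$ by $s^R$.
In other words, $J$ changes the truth about exactly those spare indices that are currently recorded.
It is an involution, it fixes the initial compressed state, and, directly from the definition of the rows,
\begin{equation}
\label{eqn:intertwine}
T^\no J=JT^\yes.
\end{equation}
Our goal is to show that $J$ approximately maps the whole yes-computation to the no-computation.

Consider the compressed yes-computation just before a membership query, and measure the query $Z$, the string $s$, and the cells.
Call the outcome \emph{bad} if $g^\yes(Z)$, computed from $s$, differs from $g^\no(Z)$, computed from $s^R$ and the measured cells.
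The next lemma is the main step of the proof, and it is the reason for the random weights.
In the yes-instance, a spare index behaves exactly like an index of an arbitrary colour and weight $\eta$.
We show that the computation is close to a low-degree polynomial in this weight, so that it cannot single out the value $\eta$.

\begin{lem}
\label{lem:bad}
On average over the types, the probability of a bad outcome is $O(\ell^5\eta q^3)$.
\end{lem}

\begin{proof}
For $i\in[N]$ and $\beta\in[b]$, let $E_{i,\beta}$ be the event that at least one of the following holds:
\begin{itemize}
\item[(i)] $Z$ contains a claim about $i$, and no claim about any other index of colour $\beta$;
\item[(ii)] $i$ is the least index about which $Z$ contains a claim that is false for $s$.
\end{itemize}
The definition of this event does not involve the type of $i$.
If $E_{i,\beta}$ holds, let $X_{i,\beta}$ be the number of non-empty cells with $i\in Y_j$ and $\beta\in L_j$.
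Otherwise, let $X_{i,\beta}=0$.

We claim that a bad outcome has $X_{i,\beta}\ge1$ for some spare $i$ and some $\beta$.
Assume $g^\yes(Z)=0$ and $g^\no(Z)=1$.
Then $Z$ has an unexcused claim about some $i\in R$.
A cell with $i\in Y_j$ must have a colour $\beta\in L_j\setminus\col(Z)$, and (i) holds.
Now assume $g^\yes(Z)=1$ and $g^\no(Z)=0$.
A false claim about an index outside of $R$ stays false for $s^R$ and cannot be excused.
So the index in (ii) lies in $R$, and we take any colour from the list of a cell that contains it.

On the other hand, every outcome satisfies
\begin{equation}
\label{eqn:count}
\sum_{(i,\beta):\ i\text{ has colour }\beta}X_{i,\beta}\le q(\ell+1).
\end{equation}
Indeed, there are at most $q$ non-empty cells.
Each of them is counted at most once for each of its $\ell$ colours because of (i), and at most once because of (ii).

It remains to compare spare and coloured indices.
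We will show that, with $\delta=N8^{-\ell}$,
\begin{equation}
\label{eqn:compare}
\bE[X_{i,\beta}\mid i\text{ is spare}]\le64\ell^4\eta\,\bigl(\bE[X_{i,\beta}\mid i\text{ has colour }\beta]+\delta\bigr).
\end{equation}
The two conditions have probabilities $1/2$ and $1/(2b)$.
So, summing~\eqref{eqn:compare} over $i$ and $\beta$ and using~\eqref{eqn:count}, we bound the probability of a bad outcome by $64\ell^4\eta b\,(q(\ell+1)+N\delta)=O(\ell^5\eta q^3)$.

To prove~\eqref{eqn:compare}, fix $i$, $\beta$, $s$, and the types of all the other indices.
Then $E_{i,\beta}$ is given by a projector $\Pi$ on the query register.
Let $\psi(e_1,\dots,e_N)$ be the state of the algorithm, at the moment under consideration, on the yes-instance with these entries.
As a function of the entries, it does not depend on the types.
Write $\psi_j(e)$ for this state with $e_j$ replaced by $e$.
For an arbitrary distribution $\mu$ on entries, define
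\[
F(\mu,e)=\sum_{j=1}^N\ \mathop{\bE}_{e_1,\dots,e_N\sim\mu}\Bigl\|\Pi\Bigl(\psi_j(e)-\mathop{\bE}_{e'\sim\mu}\psi_j(e')\Bigr)\Bigr\|^2.
\]
If we apply $C$ to the cell in $\sum_{e'}\sqrt{\mu(e')}\,\psi_j(e')\ket{e'}$, the coefficient of $\ket e$ becomes $\sqrt{\mu(e)}\,(\psi_j(e)-\bE_{e'}\psi_j(e'))$.
Applying $C$ to the other cells does not change the norm of this component.
Hence, $\mu(e)F(\mu,e)$ is the sum over $j$ of the probability that $E_{i,\beta}$ holds and cell $j$ contains $e$.

We have $0\le F\le4N$.
Also, $F$ is a polynomial of degree at most $2q$ in $\mu$.
To see this, expand the squared norm using two independent copies of $e'$.
The result is a sum of terms each of which depends on at most $2q$ independent samples from $\mu$.

Let $\nu$ be the distribution of an entry conditioned on $\beta\notin L$, with $i$ included with probability $\eta$.
Let $\nu_0$ and $\nu_1$ be its distributions conditioned on $\beta\in L$, with $i$ excluded and included, respectively.
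For $\lambda,w\in[0,1]$, put
\[
\mu_{\lambda,w}=(1-\lambda)\nu+\lambda\bigl((1-w)\nu_0+w\nu_1\bigr)
\qquad\text{and}\qquad
H(\lambda,w)=\mathop{\bE}_{e\sim\nu_1}F(\mu_{\lambda,w},e).
\]
Let $\lambda_0=\ell/b$.
If $i$ has colour $\beta$ and weight $w$, the entries come from $\mu_{\lambda_0,w}$.
If $i$ is spare, they come from $\mu_{\lambda_0,\eta}$.
Thus, the expectations on the left and on the right of~\eqref{eqn:compare} are
\begin{equation}
\label{eqn:sides}
\lambda_0\,\eta\,H(\lambda_0,\eta)\qquad\text{and}\qquad\lambda_0\int_0^1wH(\lambda_0,w)\,dw .
\end{equation}

Write $H(\lambda,w)=\sum_{k\le2q}\lambda^kH_k(w)$, and note that $H_k$ has degree at most $k$.
Applying~\eqref{eqn:markov} $k$ times in the variable $\lambda$, we get $|H_k(w)|\le4N(8q^2)^k/k!$ for $w\in[0,1]$.
So, for $k>\ell$,
\[
\lambda_0^k|H_k(w)|\le4N\frac{(\ell/25)^k}{k!}\le4N8^{-k}.
\]
These terms sum to at most $\delta$.
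Dropping them and adding $\delta$, we obtain a polynomial $p$ of degree at most $\ell$ with $H(\lambda_0,w)\le p(w)\le H(\lambda_0,w)+2\delta$ on $[0,1]$.
In particular, $p$ is non-negative there.
By~\eqref{eqn:markov}, it is at least half of its maximum on a subinterval of length $1/(4\ell^2)$, and the integral of $w$ over such an interval is at least $1/(32\ell^4)$.
Hence,
\[
H(\lambda_0,\eta)\le\max_{[0,1]}p\le64\ell^4\int_0^1wp(w)\,dw\le64\ell^4\Bigl(\int_0^1wH(\lambda_0,w)\,dw+\delta\Bigr).
\]
Together with~\eqref{eqn:sides}, this gives~\eqref{eqn:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The unitary $J$ fixes the initial state and does not act on the registers of the algorithm.
By the hybrid argument~\cite{BBBV}, the two acceptance probabilities differ by at most twice the sum, over the queries, of the errors
\[
\|(O^\no J-JO^\yes)\phi\|,
\]
where $O^\yes$ and $O^\no$ are the compressed queries, and $\phi$ is the compressed yes-state before the query.

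Consider a table query.
By~\eqref{eqn:intertwine}, its error is at most
\[
\|(C_*J-JC_*)\phi\|+\|(C_*J-JC_*)T^\yes C_*\phi\|.
\]
Write the spare bits of $s$ in the Fourier basis, indexed by sets $S$ of spare indices.
Then $J$ is the phase $(-1)^{|S\cap R|}$.
Fix $S$, the queried cell $j$, and the contents of the other cells.
The phase is the same as for an empty cell $j$ unless $Y_j$ intersects $S$, which has probability at most $\eta|S|$.
By Claim~\ref{clm:commutator}, the commutator has norm at most $30q\sqrt\eta$ on the part with $|S|\le25q^2$.
The remaining part of either state is negligible.
Indeed, its norm is not affected by unitaries on the cells, and for fixed coloured bits and typical entries we can apply Lemma~\ref{lem:wildcard}(a) to the spare bits.
Thus, the error is $O(q\sqrt\eta)$.

Now consider a membership query.
Its error is at most
\[
\|(\bC G^\no\bC-G^\no)J\phi\|+\|(JG^\no J-G^\yes)\phi\|.
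\]
The second term is at most twice the square root of the probability of a bad outcome.
By Lemma~\ref{lem:bad} and Jensen's inequality, its average over the types is $O(\sqrt{\ell^5\eta q^3})$.

We show that the first term is negligible.
Call $(Z,s)$ \emph{wide} if $|\col(Z)|>b/2$ and all the claims of $Z$ about coloured indices are true.
The projector onto the wide pairs commutes with $J$ and $\bC$.
To bound their probability in the yes-instance, generate $s$ from a uniformly random $s'\in\bool^N$ and a uniformly random $t\in\bool^b$, by flipping all the bits of colour $\beta$ whenever $t_\beta=1$.
Fix $s'$ and typical entries.
With respect to $t$, the membership queries are wildcard queries, and each row depends on at most $\ell+q/2\le q$ bits.
For each $Z$, the strings $t$ that make $(Z,s)$ wide form the empty set or a subcube of codimension more than $100q^2$.
So the wide part of $J\phi$ is negligible by Lemma~\ref{lem:wildcard}(b).

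Fix a pair $(Z,s)$ that is not wide.
If $Z$ has a false claim about a coloured index, then $g^\no(Z)=1$ for all contents of the cells, and $G^\no$ commutes with $\bC$.
Otherwise, $|\col(Z)|\le b/2$.
An entry has the same effect on $g^\no(Z)$ as $\bot$ unless $L\subseteq\col(Z)$, which has probability at most $2^{-\ell}$.
Applying Claim~\ref{clm:commutator} to each cell in turn, we get $\|\bC G^\no\bC-G^\no\|\le6N2^{-\ell/2}$ for this pair, which is negligible.

Altogether, the acceptance probabilities on the two random instances differ by
\[
O\bigl(\sqrt{\ell^5\eta q^5}\bigr)+o(1)=O(c^{5/2})+o(1).
\]
By Claim~\ref{clm:far}, this difference is at least $1/3-o(1)$ for a tester.
Hence, if $c$ is small enough, a tester needs more than $q$ queries.
\end{proof}

\section{No Speed-Up for Halfspaces}
\label{sec:halfspaces}
In this section we prove Theorem~\ref{thm:halfspaces}.
We show that a tester with few classical samples has an exponentially small advantage, and that a quantum table query multiplies the advantage by at most a constant.
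We start with two lemmas.

The first one limits the precision with which a quantum algorithm can locate a vector $w\in\bR^d$.
A \emph{threshold query} is a membership query to a function on a finite set, each value of which is either independent of $w$, or tells on which side of a fixed hyperplane $w$ lies.
The proof uses that indicators of halfspaces are multipliers on fractional Sobolev spaces~\cite{Str}.

\begin{lem}
\label{lem:margin}
Let $w$ be a standard Gaussian vector in $\bR^d$, and measure the query register of an algorithm after $q$ threshold queries.
The probability of obtaining a hyperplane at distance at most $\theta$ from $w$ is at most $2^{O(q+1)}d^{1/4}\sqrt\theta$.
\end{lem}

\begin{proof}
For $\varphi\in L^2(\bR)$ with Fourier transform $\hat\varphi$, we have
\begin{equation}
\label{eqn:hardy}
\int\frac{|\varphi(x)|^2}{|x|^{1/2}}\,dx\le c_1\int|\xi|^{1/2}|\hat\varphi(\xi)|^2\,d\xi=c_2\iint\frac{|\varphi(x)-\varphi(x')|^2}{|x-x'|^{3/2}}\,dx\,dx'
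\end{equation}
with absolute constants $c_1$ and $c_2$.
The inequality is the fractional Hardy inequality~\cite{Her}, and the equality follows from Plancherel's theorem.

Let $\Psi(w)$ be the state of the algorithm multiplied by the square root of the Gaussian density, and let $\cE(\Psi)=\int\|\xi\|^{1/2}\|\hat\Psi(\xi)\|^2\,d\xi$.
Initially, $\|\hat\Psi\|^2$ is a Gaussian density, and $\cE(\Psi)=O(d^{1/4})$.
Unitaries that do not depend on $w$ preserve $\cE$.

In the basis where a query is diagonal, it multiplies each coordinate $\varphi$ of $\Psi$ by a constant sign or by the sign of an affine function.
As $\cE$ is invariant under rotations and translations, we may assume that this function is $w_1$.
Write $\xi=(\xi_1,\xi')$, and define $\cE_1$ and $\cE'$ like $\cE$, but with the weights $|\xi_1|^{1/2}$ and $\|\xi'\|^{1/2}$.
Then $\max\{\cE_1,\cE'\}\le\cE\le\cE_1+\cE'$.
Multiplication by the sign of $w_1$ preserves $\cE'$.
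On each line parallel to the first axis, it affects the double integral in~\eqref{eqn:hardy} only where $x$ and $x'$ have opposite signs.
There, the new numerator is at most $2|\varphi(x)|^2+2|\varphi(x')|^2$, so this region contributes $O(\int|\varphi(x)|^2|x|^{-1/2}dx)$.
By~\eqref{eqn:hardy}, $\cE_1$ grows by at most a constant factor, and hence so does $\cE$.

Thus, $\cE(\Psi)\le2^{O(q+1)}d^{1/4}$ after $q$ queries.
Again by~\eqref{eqn:hardy}, the integral of $|\varphi|^2$ over the $\theta$-neighbourhood of any hyperplane is $O(\sqrt\theta\,\cE(\varphi))$.
Summing over the coordinates, each with its own hyperplane, proves the lemma.
\end{proof}

The second lemma is a robust variant of a theorem of Odlyzko~\cite{Odl}.

\begin{lem}
\label{lem:span}
There is a constant $c>0$ such that, for large $m$ and $r\le cm$, a uniformly random matrix $A\in\{\pm1\}^{r\times m}$ has the following properties with probability at least $1-2^{-cm}$.
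\begin{itemize}
\item[(a)] $\|\alpha A\|\ge\|\alpha\|$ for all row vectors $\alpha\in\bR^r$.
\item[(b)] Every $a\in\{\pm1\}^m$ other than the rows and their negations is at distance at least $m^{-2}$ from the row span of $A$.
\end{itemize}
\end{lem}

\begin{proof}
Let $A'$ consist of the first $m'=\lfloor m/5\rfloor$ columns.
For $z\ge0$, its least singular value is at least $\sqrt{m'}-O(\sqrt r)-z$ with probability at least $1-2\ee^{-\Omega(z^2)}$~\cite[Theorem 5.39]{Ver}.
So it is at least 1 with probability $1-2^{-\Omega(m)}$.
Fix such an $A'$. Then (a) holds.

Suppose $\|\alpha A-a\|<m^{-2}$.
Let $a'$ consist of the first $m'$ coordinates of $a$, and let $\alpha'$ minimise $\|\alpha'A'-a'\|$.
There are at most $2^{m'}$ possible vectors $\alpha'$, and they do not depend on the remaining columns.
As $(\alpha-\alpha')A'$ is an orthogonal projection of $\alpha A'-a'$, we have $\|\alpha-\alpha'\|\le m^{-2}$.
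Hence, every coordinate of $\alpha'A-a$ is at most $(\sqrt r+1)m^{-2}\le m^{-3/2}=:\Delta$ in absolute value.

Assume two coordinates of $\alpha'$ exceed $\Delta$ in absolute value, and consider a random column.
Whatever its other signs are, three of the four choices of these two signs give inner products with $\alpha'$ that are pairwise more than $2\Delta$ apart.
So the inner product is within $\Delta$ of $\pm1$ with probability at most $3/4$.
By the union bound, this case occurs with probability at most $2^{m/5}(3/4)^{4m/5}=2^{-\Omega(m)}$.

Otherwise, all coordinates of $\alpha'$ but one, say $\alpha'_j$, are at most $\Delta$ in absolute value.
Then $|\alpha'_jA_{jk}-a_k|\le r\Delta<1$ for all $k$, and $a$ is row $j$ or its negation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halfspaces}]
Let $m=\lfloor n/3\rfloor$ and $\delta=2^{-\lfloor m/2\rfloor}$.
An input encodes a tag, a vector $a\in\{\pm1\}^m$ with first coordinate $1$, and a number $z\in\delta\cdot\{-2^{m-1},\dots,2^{m-1}-1\}$ written in binary.
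Both $a$ and $z$ are affine functions of the input bits.
Let $[\![u]\!]$ be the multiple of $\delta$ nearest to $u$.

Pick a standard Gaussian vector $w\in\bR^m$.
The table has $n^3$ independent rows $(a,[\![w\cdot a]\!])$ with $a$ uniformly random, and $\cD$ is uniform on the tagged rows.
(A number out of range is written as 0. This does not happen if $\|w\|\le m$, which has probability $1-2^{-\Omega(n)}$.)
The yes-function is the halfspace that equals 1 iff $w\cdot a\ge z$.
The no-function is the same, except that it takes an independent uniformly random value at $(a,[\![w\cdot a]\!])$ for each $a$.
With probability $1-o(1)$, the vectors $a$ in the table are distinct.
There are $2^{O(n^2)}$ halfspaces on $\cube$.
So, by the Chernoff bound, the no-function is $1/3$-far from all of them with probability $1-o(1)$.

Consider an algorithm with $q$ queries, where $d=2q+1\le cm$, and let $\Gamma$ be the difference of its acceptance probabilities on the two random instances.
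We first pass to classical samples using Zhandry's small-range distributions~\cite{Zha12}.
Let $\Gamma_r$ be the same difference when only $r$ independent samples $(a,[\![w\cdot a]\!])$ are drawn, and each row of the table is a copy of an independently and uniformly chosen one.
For fixed $w$ and a fixed function, the acceptance probability is a sum of terms that depend on $k\le2q$ rows each.
The choices for these rows induce a given partition into $p$ classes with probability $r(r-1)\cdots(r-p+1)/r^k$.
Hence, $\Gamma_r$ is a polynomial in $1/r$ of degree at most $2q$, and its value at $0$ is $\Gamma$.
By Lagrange interpolation,
\begin{equation}
\label{eqn:lagrange}
|\Gamma|\le\sum_{r=1}^d\binom dr\frac{r^d}{d!}\,|\Gamma_r|\le(2\ee)^d\max_{r\le d}|\Gamma_r|.
\end{equation}

Now fix $r\le d$, and let the sampled vectors be the rows of a matrix $A$.
The properties in Lemma~\ref{lem:span} are not affected by negating rows.
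So, at the cost of $2^{-cm}$, we may fix an $A$ that has them.
Write $u=Aw$ and $w=A^+u+w^\perp$, where $A^+$ is the pseudoinverse.
Then $\|A^+\|\le1$, and $w^\perp$ is a standard Gaussian vector in the kernel of $A$, independent of $u$.
Let $y_j=[\![u_j]\!]$, and let $\sigma\in\bool^r$ list the values of the function on the samples.

In both instances, $(y,\sigma)$ is independent of $w^\perp$, and $y$ has the same distribution.
In the no-instance, $\sigma$ is uniform given $y$.
In the yes-instance, $\sigma$ tells in which of the $2^r$ orthants of the cube with centre $y$ and side $\delta$ the vector $u$ lies.
The logarithm of the density of $u$ has gradient of norm at most $\|u\|$, and $\|u\|\le m^2$ with probability $1-2^{-\Omega(n)}$.
On a cube containing such a point, the density varies by a factor of $1+O(m^3\delta)$.
Hence, the two distributions of $(y,\sigma,w^\perp)$ are $2^{-\Omega(n)}$-close in total variation distance.

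Define a function $f^*$ from $(y,\sigma,w^\perp)$ as follows.
On the samples, it takes the values $\sigma$.
Elsewhere, it equals 1 iff $w^*\cdot a\ge z$, where $w^*=A^+y+w^\perp$.
If the input function is replaced by $f^*$, the two acceptance probabilities differ by $2^{-\Omega(n)}$.
It remains to bound the effect of this replacement.

In both instances, the input function agrees with $f^*$ at $(a,z)$ whenever $a$ is a row of $A$.
For any other $a$, we have $|(w-w^*)\cdot a|\le m\delta/2$, so a disagreement implies $|w^*\cdot a-z|\le m\delta$.
For fixed $y$ and $\sigma$, queries to $f^*$ are threshold queries to $w^\perp$.
By Lemma~\ref{lem:span}(b), a disagreement implies that $w^\perp$ is within $m^3\delta$ of the hyperplane corresponding to $(a,z)$.
Apply Lemma~\ref{lem:margin} to the computation with $f^*$ before each of its queries.
By the hybrid argument~\cite{BBBV}, the replacement changes each acceptance probability by at most
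\[
4q\Bigl(2^{O(q+1)}m^{1/4}\sqrt{m^3\delta}\Bigr)^{1/2}=2^{O(q)-\Omega(n)}.
\]
Thus, $|\Gamma_r|\le2^{O(q)-\Omega(n)}$, and, by~\eqref{eqn:lagrange}, a bound of the same form holds for $|\Gamma|$.
A tester has $|\Gamma|\ge1/3-o(1)$, hence $q=\Omega(n)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
For small constant $\eps$, quantum queries reduce the complexity of distribution-free testing of conjunctions from $\widetilde\Theta(n^{1/3})$ to $\widetilde\Theta(n^{1/5})$, and leave that of halfspaces at $\Theta(n)$.
In both cases, quantum access to the distribution does not change the exponent.
We have only counted oracle calls, and we make no claim about running time.

Several questions remain.
Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor of $\log n$, and we have not determined the complexity for $\eps<n^{-1/4}$.
Our tester can reject a conjunction when group testing errs, and we do not know whether the exponent $1/5$ can be attained with one-sided error.
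Finally, decision lists lie between conjunctions and halfspaces, and they can be tested classically with sublinear complexity~\cite{CFP}.
It would be interesting to find their quantum complexity.

\begin{thebibliography}{99}

\bibitem{AM}
A.~Ambainis and A.~Montanaro.
Quantum algorithms for search with wildcards and combinatorial group testing.
{\em Quantum Information \& Computation}, 14, 2014. arXiv:1210.1148.

\bibitem{BBCMW}
R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf.
Quantum lower bounds by polynomials.
{\em Journal of the ACM}, 48(4):778--797, 2001.

\bibitem{Bel15}
A.~Belovs.
Quantum algorithms for learning symmetric juntas via the adversary bound.
{\em Computational Complexity}, 24(2), 2015. arXiv:1311.6777.

\bibitem{Bel19}
A.~Belovs.
Quantum algorithm for distribution-free junta testing.
arXiv:1903.08462, 2019.

\bibitem{BBBV}
C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani.
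Strengths and weaknesses of quantum computing.
{\em SIAM Journal on Computing}, 26(5):1510--1523, 1997.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
{\em Journal of the ACM}, 36(4), 1989.

\bibitem{BHMT}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
Quantum amplitude amplification and estimation.
{\em Contemporary Mathematics}, 305, 2002.

\bibitem{Bsh}
N.~H. Bshouty.
Almost optimal distribution-free junta testing.
arXiv:1901.00717, 2019.

\bibitem{Cha}
A.~Chailloux.
A note on the quantum query complexity of permutation symmetric functions.
In {\em Proc.\ of 10th ITCS}, 2019. arXiv:1810.01790.

\bibitem{CFP}
X.~Chen, Y.~Fei, and S.~Patel.
Distribution-free testing of decision lists with a sublinear number of queries.
In {\em Proc.\ of 56th ACM STOC}, 2024.

\bibitem{CP}
X.~Chen and S.~Patel.
Distribution-free testing for halfspaces (almost) requires PAC learning.
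In {\em Proc.\ of 33rd ACM-SIAM SODA}, 2022.

\bibitem{CX}
X.~Chen and J.~Xie.
Tight bounds for the distribution-free testing of monotone conjunctions.
In {\em Proc.\ of 27th ACM-SIAM SODA}, 2016. arXiv:1511.03333.

\bibitem{DR}
E.~Dolev and D.~Ron.
Distribution-free testing for monomials with a sublinear number of queries.
{\em Theory of Computing}, 7, 2011.

\bibitem{DFMS}
J.~Don, S.~Fehr, C.~Majenz, and C.~Schaffner.
Online-extractability in the quantum random-oracle model.
In {\em Proc.\ of EUROCRYPT}, 2022.

\bibitem{GS}
D.~Glasner and R.~A. Servedio.
Distribution-free testing lower bound for basic Boolean functions.
{\em Theory of Computing}, 5, 2009.

\bibitem{GGR}
O.~Goldreich, S.~Goldwasser, and D.~Ron.
Property testing and its connection to learning and approximation.
{\em Journal of the ACM}, 45(4):653--750, 1998.

\bibitem{HM}
Y.~Hamoudi and F.~Magniez.
Quantum time-space tradeoff for finding multiple collision pairs.
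In {\em Proc.\ of 16th TQC}, 2021.

\bibitem{Her}
I.~W. Herbst.
Spectral theory of the operator $(p^2+m^2)^{1/2}-Ze^2/r$.
{\em Communications in Mathematical Physics}, 53, 1977.

\bibitem{HLYZ}
Y.~Huang, L.~Li, Z.~Ye, and S.~Zheng.
Optimal separations between randomized and quantum query complexity under permutation symmetry.
arXiv:2611.08919, 2026.

\bibitem{MORS}
K.~Matulef, R.~O'Donnell, R.~Rubinfeld, and R.~A. Servedio.
Testing halfspaces.
{\em SIAM Journal on Computing}, 39(5), 2010.

\bibitem{MdW}
A.~Montanaro and R.~de~Wolf.
A survey of quantum property testing.
{\em Theory of Computing Graduate Surveys}, 7:1--81, 2016. arXiv:1310.2035.

\bibitem{Odl}
A.~M. Odlyzko.
On subspaces spanned by random selections of $\pm1$ vectors.
{\em Journal of Combinatorial Theory, Series A}, 47(1), 1988.

\bibitem{PRS}
M.~Parnas, D.~Ron, and A.~Samorodnitsky.
Testing basic Boolean formulae.
{\em SIAM Journal on Discrete Mathematics}, 16(1), 2002.

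\bibitem{RS}
R.~Rubinfeld and M.~Sudan.
Robust characterizations of polynomials with applications to program testing.
{\em SIAM Journal on Computing}, 25(2):252--271, 1996.

\bibitem{Str}
R.~S. Strichartz.
Multipliers on fractional Sobolev spaces.
{\em Journal of Mathematics and Mechanics}, 16(9), 1967.

\bibitem{Ver}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
arXiv:1011.3027, 2010.

\bibitem{Zha12}
M.~Zhandry.
How to construct quantum random functions.
In {\em Proc.\ of 53rd IEEE FOCS}, 2012.

\bibitem{Zha19}
M.~Zhandry.
How to record quantum queries, and applications to quantum indifferentiability.
In {\em Proc.\ of CRYPTO}, 2019.

\end{thebibliography}

\end{document}
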